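\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.05in]{geometry}
\usepackage[colorlinks,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Lemma}[Theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\renewcommand{\P}{\mathbb P}
\newcommand{\Cc}{\mathcal C}
\newcommand{\Fc}{\mathcal F}
\newcommand{\Hc}{\mathcal H}
\newcommand{\Jc}{\mathcal J}
\newcommand{\Kc}{\mathcal K}
\newcommand{\Tc}{\mathcal T}
\newcommand{\Yc}{\mathcal Y}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\val}{\mathsf v}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Hidden responsiveness as a foundation\\ for continuous--time demand response contracts}
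\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Continuous--time contract theory is at odds with its most natural discretisation. If an agent revises the drift of a Brownian motion only at discrete dates, large and rare penalties approximate the first--best, however close the dates are. We show that hidden control of the variance, which is the responsiveness effort in the demand response model of A\"id, Possama\"i and Touzi, can remove this discontinuity without any cap on penalties.

A consumer chooses the drift and the covariance of a multidimensional Gaussian load every $\tau$ units of time, and holds them fixed in between. The producer reads the load $m$ times per period. Utilities are exponential, effort costs are strongly convex, and the feasible covariances form a polytope. For linear energy values, we find the value of the optimal contract up to an error $O(\tau)$, uniformly in $m$. For Lipschitz energy values, we identify the limiting Hamilton--Jacobi--Bellman equation. The answer depends on the product $m\tau$. As $m\tau\to0$, a risk premium for incentives is due only in the directions in which the consumer can still reduce the variance.

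In the linear model of A\"id, Possama\"i and Touzi, during a peak period and with a small lower bound on volatility, the value converges to their second--best if and only if $m\tau\to0$. Their rebate contract is then optimal among all contracts up to $O(m\tau)$. The value converges to the first--best if and only if $m\tau\to\infty$, and the intermediate limits are explicit.
\end{abstract}

\section{Introduction}

A demand response contract pays a household for lowering its electricity consumption during a price event. A\"id, Possama\"i and Touzi (2022) \cite{APT} proposed to reward the regularity of the response as well. Their consumer makes two hidden efforts, one on the drift of his load and one, called responsiveness, on its volatility. The optimal contract is a rebate together with a charge on the quadratic variation. During peak periods, moral hazard keeps the producer strictly below the first--best.

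These conclusions concern a consumer who revises his behaviour at every instant. A household does so only from time to time, and in contract theory this difference is known to matter. Mirrlees (1999) \cite{Mirrlees} showed that with normal noise, a very large penalty on a very unlikely outcome provides incentives at almost no cost. M\"uller (2000) \cite{Muller} showed that this applies to the model of Holmstr\"om and Milgrom (1987) \cite{HM} as soon as the agent revises his effort at discrete dates. The value is then the first--best for every period length, and it does not converge to the continuous--time value. One may therefore doubt that the rebate contract is even approximately optimal for a consumer who acts every half hour.

In this paper, we show that the second effort introduced in \cite{APT} answers this objection. The probability of an extreme Gaussian outcome is far more sensitive to the variance than to the mean. Faced with a Mirrlees penalty, a responsive consumer lowers his variance very slightly, escapes the penalty, and stops reducing his consumption. The producer can prevent this if she measures the variance with great precision, or if she pushes it to a level from which it cannot be lowered. We determine how much precision she needs, and what she obtains with less.

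We let the consumer choose his efforts every $\tau$ units of time, while the producer reads the load $m$ times per period. The load may have several components, which allows for sub--meters and for correlated public signals. Both parties have exponential utility. A contract is any function of the readings satisfying the integrability condition of \cite{APT}. There is no limited liability, and no monotonicity or continuity requirement.

Our main result, Theorem~\ref{thm:main}, holds for strongly convex costs and a polytope of covariances. It says that the quadratic risk premium of the continuous--time model has to be replaced by an explicit convex function which depends on $\omega=m\tau$. For linear energy values, the resulting formula is exact up to $O(\tau)$, uniformly in $m$. For Lipschitz energy values, we prove convergence to the corresponding HJB equation. As $\omega\to0$, the premium becomes quadratic again, but it is charged only on the subspace in which the consumer can reduce the variance.

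Consider in particular the linear model of \cite{APT} during a peak period, with a small lower bound on volatility. If the time between readings is much larger than $\tau^2$, the continuous--time value is the correct limit, and the rebate contract is asymptotically optimal. This covers the usual discrete--time model, with one reading per decision. If the time between readings is much smaller than $\tau^2$, the first--best is approached. At the scale $\tau^2$ we obtain a one--parameter family of limits, strictly between the two. We also find that responsiveness can hurt the producer even when it is too costly to be worth inducing.

The main difficulty is to bound the value from above, since taking strategies away from the consumer helps the producer. In the first--order approach of Holmstr\"om (1979) \cite{H79}, the ratio of marginal utilities is an affine function of the likelihood scores, and it has to be non--negative. No non--constant affine function of a Gaussian mean score has this property, which is one way to read Mirrlees's result. The variance score is quadratic, so that adding a small multiple of it restores positivity. We optimise over the non--negative quadratic functions obtained in this way. Convex duality then gives a matching contract, under which the consumer's problem is globally convex.

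The closest earlier works give other discrete foundations for continuous--time contracts. Hellwig and Schmidt (2002) \cite{HS} derive the Holmstr\"om--Milgrom model from multinomial models. Sadzik and Stacchetti (2015) \cite{SS} find the frequent--action limit for general noise distributions, with bounded utilities and without control of the variance. Ekren and Nadtochiy \cite{EN} treat controlled drift and volatility on trees. Their convergence result requires a minimality condition, under which every function of the successors of a node is a polynomial of degree two, and they give a non--minimal example which converges to the first--best. Gaussian increments are not minimal, and our penalties are unbounded, so none of these results applies here.

In continuous time, contracting with volatility control is studied by Sung (1995) \cite{Sung}, Cvitani\'c, Possama\"i and Touzi (2017, 2018) \cite{CPT17,CPT18}, Chiusolo and Hubert (2024) \cite{CH}, and Chiusolo et al.\ (2026) \cite{CHPT}. The idea that a richer set of actions disciplines nonlinear contracts goes back to \cite{HM}. Barron, Georgiadis and Swinkels (2020) \cite{BGS} develop it for an agent who can add risk, whereas what matters here is the ability to remove risk. Our intermediate contracts combine a linear use of ordinary fluctuations with a loss on rare events, a division familiar from Sannikov and Skrzypacz (2010) \cite{SaSk}.

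Section~\ref{sec:model} sets up the model, and Section~\ref{sec:results} states the results. Section~\ref{sec:num} gives orders of magnitude, and Section~\ref{sec:concl} discusses what remains open. The proofs are in the Appendix.

\section{The model}\label{sec:model}

The price event lasts $T$ units of time. It is divided into $n$ periods of length $\tau:=T/n$, starting at the dates $t_i:=i\tau$. The load is read at all multiples of $\tau/m$, for some integer $m\ge1$. At each date $t_i$, the consumer looks at the past readings and fixes his efforts for the coming period. The producer sees the readings and nothing else, and pays at time $T$.

For symmetric matrices we write $\ip MB:=\tr(MB)$ and $|M|^2:=\ip MM$, and $M\succeq0$ means that $M$ is positive semi--definite.

\subsection{The consumer}

The load $X$ takes values in $\R^d$ and starts from a given $X_0$. An effort is a pair $(a,\Sigma)\in A\times S$, and costs $c(a,\Sigma):=c_1(a)+c_2(\Sigma)$ per unit of time. The following assumptions are in force throughout.
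\begin{itemize}
\item $A\subset\R^d$ is non--empty, compact and convex.
\item $S$ is the convex hull of finitely many positive definite matrices.
\item $c_1$ and $c_2$ are Lipschitz and strongly convex on $A$ and $S$.
\end{itemize}

Let $\Fc_i$ be generated by the readings up to time $t_i$. A strategy is a sequence $\nu=(a_i,\Sigma_i)_{0\le i<n}$ of $\Fc_i$--measurable efforts. It induces a law $\P^\nu$ under which
\[
 \mathrm dX_t=-a_i\,\mathrm dt+\Sigma_i^{1/2}\,\mathrm dW_t,\qquad t\in[t_i,t_{i+1}],
\]
for a Brownian motion $W$. Given an $\Fc_n$--measurable payment $\xi$, the consumer maximises
\[
 J_{\rm A}(\xi,\nu):=\E^{\nu}\Big[-\exp\Big(-r\Big(\xi+\tau\sum_{i<n}\big(f(X_{t_i})-c(a_i,\Sigma_i)\big)\Big)\Big)\Big],
\]
where $r>0$, and the energy value $f$ is Lipschitz. He accepts the contract if he can obtain the utility $-\mathrm e^{-rL_0}$.

\subsection{The producer}

The producer has risk aversion $p>0$, a Lipschitz generation cost $g$, and a direct cost of volatility given by a symmetric matrix $h$. Her criterion is
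\[
 J_{\rm P}(\xi,\nu):=\E^{\nu}\Big[-\exp\Big(p\Big(\xi+\tau\sum_{i<n}\big(g(X_{t_i})+\tfrac12\ip h{\Sigma_i}\big)\Big)\Big)\Big].
\]
As in \cite{APT}, a contract is a payment such that $\sup_\nu\E^\nu[\mathrm e^{-qr\xi}+\mathrm e^{qp\xi}]<\infty$ for some $q>1$. The producer maximises $J_{\rm P}(\xi,\nu)$ over the contracts $\xi$ which the consumer accepts, and over his optimal responses $\nu$. We write the supremum as
\[
 -\exp\big(-p(\val(\tau,m)-L_0)\big),
\]
and we call $\val(\tau,m)$ the value of contracting. We also set $\rho:=rp/(r+p)$.

\subsection{Consumer's response and the cost of incentives}

The consumer's response to a payment rate $z\in\R^d$ on the increments of the load is
\[
 \widehat a(z):=\operatorname*{arg\,min}_{a\in A}\{a\cdot z+c_1(a)\}.
\]
His remaining responsiveness at $\Sigma\in S$ is described by the closed convex cone
\[
 \Cc(\Sigma):=\big\{t\,\Sigma^{-1/2}(\Sigma-\Sigma')\Sigma^{-1/2}:\ t\ge0,\ \Sigma'\in S\big\},
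\]
and by the subspace $U(\Sigma)$ spanned by the ranges of the matrices $\Sigma-\Sigma'$ with $\Sigma'\in S$ and $\Sigma'\preceq\Sigma$. Thus $U(\Sigma)$ consists of the directions in which he can reduce the variance without increasing it in any other direction. Let $\Pi_\Sigma$ be the orthogonal projection on $\Sigma^{-1/2}U(\Sigma)$.

For $\omega\in(0,\infty)$ and $\zeta\in\R^d$, define
\begin{align}
 \Yc_\omega(\Sigma)&:=\big\{(y,M)\in\R^d\times\Cc(\Sigma):\ 1-\omega\tr M-y\cdot j+j^\top Mj\ge0\ \text{ for all }j\in\R^d\big\},\label{eq:Y}\\
 \Psi_\omega(\Sigma,\zeta)&:=\max_{(y,M)\in\Yc_\omega(\Sigma)}\Big\{y\cdot\zeta-\frac12|y|^2-\omega|M|^2\Big\}.\label{eq:Psi}
\end{align}
We complete this family by $\Psi_0(\Sigma,\zeta):=\frac12|\Pi_\Sigma\zeta|^2$ and $\Psi_\infty:=0$. For $u\in\R^d$ and a symmetric matrix $\gamma$, the producer's Hamiltonian is
\begin{equation}\label{eq:H}
 \Hc_\omega(u,\gamma):=\sup_{z\in\R^d,\ \Sigma\in S}\bigg\{\ell\big(u,\gamma;\widehat a(z),\Sigma\big)-\frac{\Psi_\omega\big(\Sigma,\Sigma^{1/2}(pu-(r+p)z)\big)}{r+p}\bigg\},
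\end{equation}
where
\[
 \ell(u,\gamma;a,\Sigma):=-u\cdot a-c(a,\Sigma)+\tfrac12\ip{\gamma-h-\rho uu^\top}{\Sigma}.
\]
The term $\ell$ is the rate of surplus under efficient risk sharing. The second term in \eqref{eq:H} is the cost of giving the incentive $z$, when efficient risk sharing would give $pu/(r+p)$.

Two benchmarks have the same form. The first--best Hamiltonian is $\Hc_\infty$. We denote by $\Hc_{\rm sb}$ the function obtained by putting $\frac12|\zeta|^2$ in place of $\Psi_\omega(\Sigma,\zeta)$. In the model of \cite{APT}, it is the continuous--time second--best Hamiltonian.

\begin{Proposition}[The Hamiltonian]\label{prop:H}
On bounded sets of $(u,\gamma)$, the functions $\Hc_\omega$ are bounded and Lipschitz, uniformly in $\omega\in[0,\infty]$. They are non--decreasing and continuous in $\omega$, and on such sets
\[
 \Hc_\omega-\Hc_0\le C\omega,\qquad \Hc_\infty-\Hc_\omega\le C\omega^{-1/2}.
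\]
\end{Proposition}
\begin{proof} See Appendix~\ref{app:H}.\end{proof}

\section{Main results}\label{sec:results}

We say that energy values are linear when $(f-g)(x)=\delta\cdot x$ for some $\delta\in\R^d$. In this case we set
\[
 v_\omega:=T\,\delta\cdot X_0+\int_0^T\Hc_\omega\big((T-t)\delta,0\big)\,\mathrm dt,
\]
and we define $v_{\rm sb}$ in the same way from $\Hc_{\rm sb}$.

\subsection{Second--best value}

\begin{Theorem}[Value of contracting]\label{thm:main}
{\rm(i)} Let energy values be linear. There are constants $C$ and $\tau_0>0$ such that
\[
 \big|\val(\tau,m)-v_{m\tau}\big|\le C\tau,\qquad\text{for all }\tau\le\tau_0\text{ and all }m\ge1.
\]
{\rm(ii)} Let $f$ and $g$ be Lipschitz. If $\tau\to0$ and $m\tau\to\omega\in[0,\infty]$, then $\val(\tau,m)\to v(0,X_0)$, where $v$ is the unique continuous viscosity solution of
\begin{equation}\label{eq:PDE}
 -\partial_tv=f-g+\Hc_\omega(Dv,D^2v)\ \text{ on }[0,T)\times\R^d,\qquad v(T,\cdot)=0,
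\end{equation}
such that $v-(T-t)(f-g)$ is bounded.
\end{Theorem}
\begin{proof} See Appendices~\ref{app:red}--\ref{app:main}.\end{proof}

If $S$ is a single point, then $\Psi_\omega=0$ for all $\omega$, and the limit is the first--best, in agreement with \cite{Muller}. In general, the case $\omega=0$ shows which feature of the technology keeps moral hazard costly. Let $U_A$ be the span of $A-A$, that is, the set of directions in which the consumer can move the mean.

\begin{Corollary}[Directions of responsiveness]\label{cor:dir}
Fix $\Sigma\in S$, and consider the supremum over $z$ in \eqref{eq:H} with $\omega=0$.

{\rm(i)} If $U_A\subset U(\Sigma)$, it equals the corresponding supremum in $\Hc_{\rm sb}$.

{\rm(ii)} If $U_A\cap U(\Sigma)=\{0\}$, it equals the corresponding supremum in $\Hc_\infty$.
\end{Corollary}
\begin{proof} See Appendix~\ref{app:cor}.\end{proof}

The cost of responsiveness does not enter $\Psi_\omega$. It helps to determine which $\Sigma$ the producer induces. Given $\Sigma$, only the feasibility of a further small reduction matters.

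\subsection{Second--best contract}

\begin{Proposition}[Nearly optimal contracts]\label{prop:contract}
Let energy values be linear. There are $C$ and $\tau_0>0$ such that the following holds for all $\tau\le\tau_0$ and $m\ge1$.

{\rm(i)} The value $\val(\tau,m)$ is achieved up to $C\tau$ by a contract which induces deterministic efforts, and has the form
\[
 \xi=\mathrm{const}-\tau\sum_{i<n}f(X_{t_i})-\frac1r\sum_{i<n}\log\big((1-\pi_i)\Lambda^0_i+\pi_i\Lambda^1_i\big),\qquad0\le\pi_i\le C\tau.
\]
Here $\Lambda^0_i$ is the exponential of a quadratic polynomial in the $m$ increments of period $i$, and $\Lambda^1_i$ is a finite sum of such exponentials. They are given in Appendix~\ref{app:lower}.

{\rm(ii)} A value of at least $v_{\rm sb}-C\tau$ is achieved by a contract of the form
\begin{equation}\label{eq:rebate}
 \xi=\mathrm{const}+\sum_{i<n}\Big(z_i\cdot\Delta_i+\frac12\Delta_i^\top\Gamma_i\Delta_i-\tau f(X_{t_i})\Big),\qquad\Delta_i:=X_{t_{i+1}}-X_{t_i},
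\end{equation}
with bounded deterministic coefficients.
\end{Proposition}
\begin{proof} See Appendix~\ref{app:main}.\end{proof}

The contract \eqref{eq:rebate} is the rebate contract of \cite{APT}, with realised variance in place of quadratic variation. The contract in (i) pays in each period a smoothed minimum of two tariffs. The first is a rebate, supplemented by a \emph{reward} for fluctuations within the period. The second acts as a fine for a large and regular movement of the load. The reward offsets the consumer's temptation to escape the fine by lowering his variance.

\subsection{Comparisons}\label{ssec:comp}

We now take the model of \cite{APT}, with one meter and linear energy values. Usage $k$ has parameters $\mu_k,\lambda_k,\sigma_k>0$, and $h\ge0$. The consumer spreads a given total effort over the usages at least cost. With $\bar\mu:=\sum_k\mu_k$, this gives $d=1$ and
\begin{gather*}
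 A=[0,\bar\mu A_{\max}],\qquad c_1(a)=\frac{a^2}{2\bar\mu},\qquad S=[\varepsilon|\sigma|^2,|\sigma|^2],\\
 c_2(\Sigma)=\min\Big\{\sum_k\frac{\sigma_k^2}{2\lambda_k}\big(b_k^{-1}-1\big):\ b_k\in[\varepsilon,1],\ \sum_k\sigma_k^2b_k=\Sigma\Big\}.
\end{gather*}
Our standing assumptions hold. The bounds $A_{\max}$ and $\varepsilon$ play a technical role in \cite{APT}, and we take them loose enough that
\begin{equation}\label{eq:loose}
 A_{\max}\ge|\delta|T,\qquad0<\varepsilon<1,\qquad\Big(\frac1\varepsilon-1\Big)\sum_k\frac{\sigma_k^2}{\lambda_k}\ge|\sigma|^2\big(h+r\delta^2T^2\big).
\end{equation}
The last condition ensures that the producer gains nothing by exhausting the consumer's responsiveness. The quantities $v_{\rm sb}$ and $v_\infty$ are then the second--best and first--best certainty equivalents of \cite[Section~3]{APT}, before deduction of $L_0$.

\begin{Corollary}[Comparisons]\label{cor:APT}
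Consider this model under \eqref{eq:loose}.

{\rm(i)} For small $\tau$ and all $m$, we have $|\val(\tau,m)-v_{\rm sb}|\le Cm\tau$, and the rebate contract \eqref{eq:rebate} is optimal among all contracts up to $Cm\tau$.

{\rm(ii)} For $\omega\in(0,\infty)$, the value $v_\omega$ is obtained by using in \eqref{eq:H} the function
\begin{equation}\label{eq:scalar}
 \Psi_\omega(\zeta)=\max_{\omega y^2\le1}\bigg\{y\zeta-\frac{y^2}4-\frac{1-\sqrt{1-\omega y^2}}{2\omega}\bigg\}.
\end{equation}

{\rm(iii)} Let $\delta<0$. Then $v_{\rm sb}<v_\omega<v_\infty$ for all $\omega\in(0,\infty)$. As $\tau\to0$, we have $\val(\tau,m)\to v_{\rm sb}$ if and only if $m\tau\to0$, and $\val(\tau,m)\to v_\infty$ if and only if $m\tau\to\infty$.

{\rm(iv)} Let $\delta<0$ and $h+r\delta^2T^2\le\min_k\lambda_k^{-1}$. As $m\tau\to0$, the value of contracting with a consumer who has no responsiveness $(\varepsilon=1)$ exceeds $\val(\tau,m)$ by an amount which converges to
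\[
 \frac{r^2\delta^2T^3}{6(r+p)}\,\frac{\bar\mu|\sigma|^2}{\bar\mu+(r+p)|\sigma|^2}.
\]
\end{Corollary}
\begin{proof} See Appendix~\ref{app:cor}.\end{proof}

The amount in (iv) is the information rent computed in \cite{APT}. For these parameters, their optimal contract induces no responsiveness effort. Yet when decisions are discrete, the whole of this loss is caused by the availability of that effort.

\section{Numerical illustration}\label{sec:num}

The maximum in \eqref{eq:scalar} is conveniently parametrised by $w:=\sqrt{1-\omega y^2}$. The first--order condition reads $\zeta=y(1+w)/(2w)$, and the ratio of $\Psi_\omega(\zeta)$ to the continuous--time premium $\zeta^2/2$ depends only on $\omega\zeta^2$.
\begin{center}
\begin{tabular}{|c|ccccc|}\hline
$w$&0.995&0.8&0.6&0.2&0.05\\
$\omega\zeta^2$&0.010&0.456&1.14&8.64&110\\
$2\Psi_\omega(\zeta)/\zeta^2$&0.999&0.944&0.867&0.519&0.177\\\hline
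\end{tabular}
\end{center}

The relevant payment rates satisfy $|\zeta|\le r|\sigma||\delta|T$. The calibration of \cite{APT} has $r=0.0057$ per penny, $|\sigma|=0.085$ kW/h$^{1/2}$, $|\delta|=55.44$ pence/kWh and $T=5.5$ h, so that $\zeta^2\le0.022$ per hour.

Suppose that the consumer acts every half hour. With half--hourly readings, the ratio in the table exceeds $0.99$. With one reading per minute it still exceeds $0.94$. To halve the premium, readings must be less than three seconds apart. These figures concern the leading term $v_{m\tau}$; we have not evaluated the constant in the $O(\tau)$ error.

\section{Conclusion}\label{sec:concl}

Responsiveness was introduced in \cite{APT} as something that the producer may wish to buy. It also explains why the continuous--time analysis applies to a consumer who acts at discrete dates and has unlimited liability. In their linear model, as long as responsiveness is not exhausted and readings are much more than $\tau^2$ apart, no contract does appreciably better than the rebate.

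Two restrictions remain. Exponential utility is what reduces the problem to one period at a time, and we do not treat other preferences. We also hold efforts constant within a period. If the consumer could commit to a schedule varying from one reading to the next, the limits for $0<\omega<\infty$ might be different.

\appendix
\section{Technical proofs}

Constants denoted by $C$, and those implicit in $O(\cdot)$, may depend on the data and on stated bounds on $(u,\gamma)$ or on test functions. They never depend on $\tau$, $m$, $\omega$ or $\Sigma$. We write
\[
 s:=\frac p{r+p},\qquad\varrho:=\frac r{r+p},\qquad F:=f-g.
\]

\subsection{Proof of Proposition~\ref{prop:H}: the Hamiltonian}\label{app:H}

Let $\Cc^\circ(\Sigma):=\{B:\ip BM\le0\text{ for all }M\in\Cc(\Sigma)\}$. We refer to the expression maximised in \eqref{eq:Psi} as the objective.

\begin{Lemma}\label{lem:Psi}
Let $\omega\in(0,\infty)$, $\Sigma\in S$ and $\zeta\in\R^d$.

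{\rm(i)} The set $\Yc_\omega(\Sigma)$ is compact and convex, and contains $0$. Its elements satisfy $M\succeq0$, $\Pi_\Sigma y=y$, $\omega\tr M\le1$ and $\omega|y|^2\le1$.

{\rm(ii)} There is $C_0>0$ with the following property. If $\Pi_\Sigma y=y$ and $C_0\omega|y|^2\le\frac34$, then $(y,M)\in\Yc_\omega(\Sigma)$ for some $M$ with $|M|\le C_0|y|^2$. Moreover, for any $y$ for which some $(y,M)$ lies in $\Yc_\omega(\Sigma)$, the one with least $|M|$ satisfies $|M|\le\frac43C_0|y|^2$.

{\rm(iii)} The maximiser $(y,M)$ in \eqref{eq:Psi} satisfies $|M|\le\frac43C_0|y|^2$ and
\begin{equation}\label{eq:split}
 \Psi_\omega(\Sigma,\zeta)=\tfrac12|y|^2+\omega|M|^2+\eta,\qquad\text{for some }\eta\ge0.
\end{equation}
For every $\eta'>\eta$, there are $j\in\R^d$, $P\succeq0$ and $B\in\Cc^\circ(\Sigma)$ such that
\begin{equation}\label{eq:dual}
 \zeta=y+\eta'j,\qquad\eta'\big(jj^\top+P-\omega I\big)-2\omega M=B.
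\end{equation}

{\rm(iv)} For every $R>0$, there is $(y,M)\in\Yc_\omega(\Sigma)$ with $|y|\le R$ and $|M|\le\frac43C_0R^2$ at which the objective is at least $\Psi_\omega(\Sigma,\zeta)\wedge\frac12R^2$.
\end{Lemma}

\begin{proof}
(i) The constraints in \eqref{eq:Y} are closed and convex. Non--negativity of the quadratic function of $j$ forces $M\succeq0$, $\omega\tr M\le1$, and $y\in\operatorname{range}M\subset\Sigma^{-1/2}U(\Sigma)$. Its discriminant along the direction $y$ gives $|y|^2\le4(1-\omega\tr M)\tr M\le1/\omega$.

(ii) Since $S$ is a polytope, the cone generated by $\Sigma-S$ takes finitely many values as $\Sigma$ ranges over $S$. In each of these cones, fix a positive semi--definite element $\bar M$ of maximal rank. Its range is $U(\Sigma)$. If $\Pi_\Sigma y=y$, then $\Sigma^{1/2}y\in U(\Sigma)$. Hence, for uniform constants $C$ and $C_0$,
\[
 M_y:=C|y|^2\,\Sigma^{-1/2}\bar M\Sigma^{-1/2}\in\Cc(\Sigma)\quad\text{satisfies}\quad M_y\succeq yy^\top,\quad|M_y|\le\tr M_y\le C_0|y|^2.
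\]
As $1-y\cdot j+(y\cdot j)^2\ge\frac34$, this proves the first claim. It also proves the second when $C_0\omega|y|^2\le\frac34$. In the other case, $|M|\le\tr M\le1/\omega\le\frac43C_0|y|^2$.

(iii) The maximiser has the least $|M|$ given $y$, so the bound follows from (ii). Let $e:=(\zeta-y,-2\omega M)$ be the gradient of the objective at $(y,M)$. The linear form $e$ attains its maximum over $\Yc_\omega(\Sigma)$ at $(y,M)$. This maximum is $\eta:=y\cdot\zeta-|y|^2-2\omega|M|^2\ge0$, which gives \eqref{eq:split}. Next, the set
\[
 \Kc:=\big\{(j,\ \omega I-jj^\top-P+B):\ j\in\R^d,\ P\succeq0,\ B\in\Cc^\circ(\Sigma)\big\}
\]
is convex, has $0$ in its interior, and its polar set is $\Yc_\omega(\Sigma)$. By the bipolar theorem, $e/\eta''$ lies in the closure of $\Kc$ for every $\eta''>\eta$. Take $\eta''\in(\eta,\eta')$. Since $0$ is an interior point, we obtain $e/\eta'\in\Kc$. This is \eqref{eq:dual}.

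(iv) If the maximiser has $|y|\le R$, we use it. Otherwise, multiply it by $t:=R/|y|$. By concavity and \eqref{eq:split}, the objective at the new point is at least $t\Psi_\omega\ge\frac12t|y|^2\ge\frac12R^2$. Then replace $tM$ by the feasible matrix of least norm.
\end{proof}

We now prove the proposition. On bounded sets of $(u,\gamma)$, the function $\ell$ is bounded. We have $\Psi_\omega\ge0$, and the choice $z=su$ gives $\zeta=0$. Hence $\Hc_\omega$ is bounded, and the supremum in \eqref{eq:H} can be restricted to points where $\Psi_\omega\le C$.

Let $\omega\in(0,\infty)$. Strong concavity of the objective in $y$ gives
\[
 \Psi_\omega(\Sigma,\zeta')\le\Psi_\omega(\Sigma,\zeta)+y\cdot(\zeta'-\zeta)+\tfrac12|\zeta'-\zeta|^2,
\]
where $y$ is the maximiser at $\zeta$, so that $|y|^2\le2\Psi_\omega(\Sigma,\zeta)$. The uniform Lipschitz bound follows.

For $\omega<\omega'$ we have $\frac\omega{\omega'}\Yc_\omega\subset\Yc_{\omega'}\subset\Yc_\omega$, whence $\frac\omega{\omega'}\Psi_\omega\le\Psi_{\omega'}\le\Psi_\omega$. This gives monotonicity and continuity on $(0,\infty)$. By Lemma~\ref{lem:Psi}(i), $\Psi_\omega\le\Psi_0\wedge(|\zeta|\omega^{-1/2})$. Taking $z=u$ proves the bound on $\Hc_\infty-\Hc_\omega$.

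Finally, fix $R$ and apply Lemma~\ref{lem:Psi}(ii) to the vector $\Pi_\Sigma\zeta$, shortened to length $R$ if it is longer. For small $\omega$, we get
\[
 \Psi_\omega\ge\big(\Psi_0\wedge\tfrac12R^2\big)-C_0^2R^4\omega.
\]
With $R$ large, this shows that $\Psi_0\le\Psi_\omega+C\omega$ at the points to which the supremum was restricted. Thus $\Hc_\omega-\Hc_0\le C\omega$ for small $\omega$, and for all $\omega$ by boundedness. The Lipschitz bound for $\omega\in\{0,\infty\}$ follows by passing to the limit.\qed

\subsection{Reduction to one period}\label{app:red}

From now until the end of Appendix~\ref{app:lower}, $\omega:=m\tau$. Let $\P^{a,\Sigma}$ be the law of the $m$ increments $\Delta^1,\dots,\Delta^m$ of one period under the effort $(a,\Sigma)$, and let $\Delta$ be their sum. Relative to this effort, define
\[
 N_l:=\sqrt{\frac m\tau}\,\Sigma^{-1/2}\Big(\Delta^l+\frac\tau ma\Big),\qquad J:=\Sigma^{-1/2}(\Delta+\tau a),\qquad V:=\tau\sum_{l=1}^m\big(N_lN_l^\top-I\big).
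\]
An orthogonal transformation in the index $l$ maps $(N_1,\dots,N_m)$ to $(J/\sqrt\tau,Z_1,\dots,Z_{m-1})$, so that
\begin{equation}\label{eq:V}
 V=JJ^\top+\tau\sum_{l=1}^{m-1}Z_lZ_l^\top-\omega I.
\end{equation}
For another effort $(a',\Sigma')$, set
\[
 \alpha:=\Sigma^{-1/2}(a-a'),\qquad\Xi:=\Sigma^{-1/2}(\Sigma'-\Sigma)\Sigma^{-1/2}\in-\Cc(\Sigma).
\]
These are affine functions of $(a',\Sigma')$. Under $\P^{a',\Sigma'}$, the vectors $J,Z_1,\dots,Z_{m-1}$ are independent, with
\begin{equation}\label{eq:laws}
 J\sim\mathcal N\big(\tau\alpha,\tau(I+\Xi)\big),\qquad Z_l\sim\mathcal N(0,I+\Xi).
\end{equation}
The derivative of the log--likelihood at $(a,\Sigma)$, along the segment towards $(a',\Sigma')$, is $\alpha\cdot J+\ip\Xi V/(2\tau)$.

A \emph{scheme} is a triple $(a,\Sigma,\Lambda)$, where $\Lambda$ is a positive Borel function of the increments with $\E^{a,\Sigma}[\Lambda]=1$. It recommends $(a,\Sigma)$ and pays $\tau c(a,\Sigma)-\frac1r\log\Lambda$. Its value to a producer with Lipschitz continuation value $\varphi$ is
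\[
 \Jc(a,\Sigma,\Lambda;\varphi)(x):=-\tau c(a,\Sigma)-\frac\tau2\ip h\Sigma-\frac1p\log\E^{a,\Sigma}\big[\Lambda^{-p/r}\mathrm e^{-p\varphi(x+\Delta)}\big].
\]
We call the scheme \emph{stationary} if $\Lambda J$ and $\Lambda V$ are $\P^{a,\Sigma}$--integrable and, for all $(a',\Sigma')\in A\times S$,
\begin{equation}\label{eq:FOC}
 \E^{a,\Sigma}\Big[\Lambda\Big(\alpha\cdot J+\frac{\ip\Xi V}{2\tau}\Big)\Big]+r\tau\big(c(a',\Sigma')-c(a,\Sigma)\big)\ge0.
\end{equation}
We call it \emph{incentive compatible} if $\sup_{a',\Sigma'}\E^{a',\Sigma'}[\Lambda^2+\Lambda^{-2p/r}]<\infty$ and, for all $(a',\Sigma')\in A\times S$,
\begin{equation}\label{eq:IC}
 \Theta(a',\Sigma'):=\E^{a',\Sigma'}[\Lambda]\,\mathrm e^{r\tau(c(a',\Sigma')-c(a,\Sigma))}\ge1.
\end{equation}

Let $\Tc^+\varphi$ be the pointwise supremum of $\Jc$ over stationary schemes, and $\Tc^-\varphi$ its supremum over incentive compatible schemes. Both classes contain the scheme with $\Lambda=1$ and the cheapest effort. Both suprema are finite, by \eqref{eq:Holder} below with $G=1$. The operators $\Tc^\pm$ are monotone, and commute with translations and with the addition of constants. They therefore preserve Lipschitz bounds, and are non--expansive for the uniform distance. Define
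\begin{equation}\label{eq:rec}
 v^\pm_n:=0,\qquad v^\pm_i:=\tau F+\Tc^\pm v^\pm_{i+1}.
\end{equation}

\begin{Lemma}\label{lem:DP}
We have $v^-_0(X_0)\le\val(\tau,m)\le v^+_0(X_0)$.
\end{Lemma}

\begin{proof}
Let $\nu=(a_i,\Sigma_i)$ be an optimal response to an accepted contract $\xi$, with certainty equivalent $L\ge L_0$. Put
\[
 Q:=\exp\Big(-r\Big(\xi+\tau\sum_{i<n}\big(f(X_{t_i})-c(a_i,\Sigma_i)\big)-L\Big)\Big),\qquad\Lambda_i:=\frac{\E^\nu[Q\,|\,\Fc_{i+1}]}{\E^\nu[Q\,|\,\Fc_i]}.
\]
Then $\E^\nu[Q]=1$, and $Q\in\mathbb L^q(\P^\nu)$ for some $q>1$, by H\"older's inequality.

Fix $i$, an event $O\in\Fc_i$ and an effort $(a',\Sigma')$. On $O$, move the effort of period $i$ a fraction $t$ of the way towards $(a',\Sigma')$. Leave all other efforts unchanged as functions of the readings. The law of the readings is multiplied by a one--period Gaussian likelihood ratio $\mathcal L_t$. Optimality of $\nu$ and convexity of $c$ give
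\[
 \E^\nu\Big[Q\,\mathcal L_t\exp\Big(r\tau t\,\mathbf 1_O\big(c(a',\Sigma')-c(a_i,\Sigma_i)\big)\Big)\Big]\ge1,
\]
with equality at $t=0$. The quotient $(\mathcal L_t-1)/t$ converges in every $\mathbb L^k$ as $t\downarrow0$, so we may differentiate at $0$. Letting $O$ vary, and letting $(a',\Sigma')$ range over a countable dense set, we find that $(a_i,\Sigma_i,\Lambda_i)$ is a stationary scheme for almost every history up to $t_i$.

The producer's monetary payoff equals
\[
 -L+\sum_{i<n}\Big(\tau F(X_{t_i})-\tau c(a_i,\Sigma_i)-\frac\tau2\ip h{\Sigma_i}+\frac1r\log\Lambda_i\Big).
\]
By backward induction, its certainty equivalent is at most $v_0^+(X_0)-L$. This proves the upper bound.

For the lower bound, first restrict the supremum in $\Tc^-$ to a finite family of schemes. In period $i$, use a scheme $(a_i^\star,\Sigma_i^\star,\Lambda_i)$ which is maximal in \eqref{eq:rec} at $X_{t_i}$, and pay
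\begin{equation}\label{eq:xi}
 \xi:=L_0+\sum_{i<n}\Big(\tau c(a_i^\star,\Sigma_i^\star)-\tau f(X_{t_i})-\frac1r\log\Lambda_i\Big).
\end{equation}
This payment satisfies the integrability condition with $q=3/2$. By \eqref{eq:IC} and iterated conditioning, every strategy gives the consumer at most $-\mathrm e^{-rL_0}$, and the recommended one gives exactly this. The producer obtains the value of the restricted recursion.

Finally, the functions $\Jc(\,\cdot\,;v^-_{i+1})$ are equi--Lipschitz, so that a countable family of schemes suffices in all $n$ steps of \eqref{eq:rec}. Exhaust it by finite families. By dominated convergence and backward induction, the restricted recursions increase to $v_i^-$.
\end{proof}

Let $\Phi_R$ be the set of $C^4$ functions whose derivatives of orders one to four are bounded by $R$. For $\varphi\in\Phi_R$ and $x\in\R^d$, we write
\[
 u:=D\varphi(x),\qquad\gamma:=D^2\varphi(x),\qquad\tilde u:=\Sigma^{1/2}u,\qquad\phi:=\varphi(x+\Delta)-\varphi(x).
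\]
Under $\P^{a,\Sigma}$ we have $\Delta=\Sigma^{1/2}J-\tau a$ with $J\sim\mathcal N(0,\tau I)$. Taylor's formula and the vanishing of the odd moments of $J$ give $\phi=\tilde u\cdot J+\phi'$, where, for every $k<\infty$,
\begin{equation}\label{eq:Taylor}
 \|\phi'\|_{\mathbb L^k}=O(\tau),\qquad\E[\phi']=\tau\big(-u\cdot a+\tfrac12\ip\gamma\Sigma\big)+O(\tau^2),\qquad\E[J\phi']=O(\tau^2).
\end{equation}
Here and below, $\E$ stands for $\E^{a,\Sigma}$.

\subsection{A bound for all contracts}\label{app:upper}

\begin{Proposition}\label{prop:upper}
For every $R$, there are $C$ and $\tau_0>0$ such that for all $\tau\le\tau_0$, $m\ge1$ and $\varphi\in\Phi_R$,
\[
 \Tc^+\varphi\le\varphi+\tau\Hc_{m\tau}(D\varphi,D^2\varphi)+C\tau^2.
\]
\end{Proposition}

\begin{proof}
Let $(a,\Sigma,\Lambda)$ be stationary. Define $z$ by $\E[\Lambda J]=-r\tau\Sigma^{1/2}z$, and let $\zeta:=\Sigma^{1/2}(pu-(r+p)z)$. Taking $\Sigma'=\Sigma$ in \eqref{eq:FOC} shows that $a=\widehat a(z)$. Taking $a'=a$, and using that $c_2$ is Lipschitz, we get
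\begin{equation}\label{eq:varFOC}
 \E\big[\Lambda\ip MV\big]\le C\tau^2|M|,\qquad M\in\Cc(\Sigma).
\end{equation}

Choose $R'$, depending only on $R$ and the data, so large that $\ell-R'^2/(2(r+p))\le\Hc_\omega(u,\gamma)$ for all efforts. Let $(y,M)$ be given by Lemma~\ref{lem:Psi}(iv) with radius $R'$. Then $|y|+|M|+\omega|M|\le C$, and
\begin{equation}\label{eq:choice}
 \ell(u,\gamma;a,\Sigma)-\frac{y\cdot\zeta-\frac12|y|^2-\omega|M|^2}{r+p}\le\Hc_\omega(u,\gamma).
\end{equation}

Consider
\[
 G:=1-y\cdot J+\ip MV.
\]
By \eqref{eq:V}, $M\succeq0$ and \eqref{eq:Y}, we have $G\ge0$ for all values of the readings. We may therefore apply H\"older's inequality to $G^s\mathrm e^{-\rho\phi}=(\Lambda G)^s(\Lambda^{-p/r}\mathrm e^{-p\phi})^{1-s}$, which gives
\begin{equation}\label{eq:Holder}
 -\frac1p\log\E\big[\Lambda^{-p/r}\mathrm e^{-p\phi}\big]\le\frac1r\log\E[\Lambda G]-\frac1\rho\log\E\big[G^s\mathrm e^{-\rho\phi}\big].
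\end{equation}
By \eqref{eq:varFOC} and $\log t\le t-1$, the first term on the right is at most $\tau y\cdot\Sigma^{1/2}z+C\tau^2$.

It remains to expand the second term. Write $Y:=1-G=y\cdot J-K-Y'$, with
\[
 K:=\tau\sum_{l=1}^{m-1}\big(Z_l^\top MZ_l-\tr M\big),\qquad Y':=J^\top MJ-\tau\tr M.
\]
The variable $Y'$ is a centred even function of $J$, and is $O(\tau)$ in every $\mathbb L^k$. The variable $K$ is independent of $J$, and is a sum of independent centred terms. Since $|M|+\omega|M|\le C$,
\[
 \E[K^2]=2\tau\omega|M|^2+O(\tau^2),\qquad\E[K^3]=O(m\tau^3|M|^3)=O(\tau^2),\qquad\|K\|_{\mathbb L^k}=O(\sqrt\tau),
\]
the last bound by the Marcinkiewicz--Zygmund inequality. Together with \eqref{eq:Taylor}, this shows that all moments of $(Y,\phi)$ of order three are $O(\tau^2)$, that $\E[Y]=0$, and that, up to $O(\tau^2)$,
\[
 \E[Y^2]=\tau\big(|y|^2+2\omega|M|^2\big),\qquad\E[Y\phi]=\tau\,y\cdot\tilde u,\qquad\E[\phi^2]=\tau|\tilde u|^2.
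\]
On $\{Y\le1\}$, the function $(1-Y)^s\mathrm e^{-\rho\phi}$ differs from its Taylor polynomial of order three at the origin by at most $C(|Y|+|\phi|)^4\mathrm e^{\rho|\phi|}$. This has expectation $O(\tau^2)$. Using $s(1-s)/\rho=1/(r+p)$, we obtain
\[
 -\frac1\rho\log\E\big[G^s\mathrm e^{-\rho\phi}\big]=\tau\bigg(-u\cdot a+\frac12\ip\gamma\Sigma-\frac\rho2|\tilde u|^2-s\,y\cdot\tilde u+\frac{\frac12|y|^2+\omega|M|^2}{r+p}\bigg)+O(\tau^2).
\]
Since $\Sigma^{1/2}z-s\tilde u=-\zeta/(r+p)$, it follows that $\Jc(a,\Sigma,\Lambda;\varphi)(x)-\varphi(x)$ is at most $\tau$ times the left--hand side of \eqref{eq:choice}, plus $C\tau^2$.
\end{proof}

\subsection{Construction of the contracts}\label{app:lower}

\begin{Proposition}\label{prop:lower}
For every $R$, there are $C$ and $\tau_0>0$ such that for all $\tau\le\tau_0$, $m\ge1$ and $\varphi\in\Phi_R$,
\[
 \Tc^-\varphi\ge\varphi+\tau\Hc_{m\tau}(D\varphi,D^2\varphi)-C\tau^2.
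\]
\end{Proposition}

\begin{proof}
Choose $(z,\Sigma)$ within $\tau$ of the supremum in \eqref{eq:H}. Set $a:=\widehat a(z)$ and $\zeta:=\Sigma^{1/2}(pu-(r+p)z)$, so that $\Psi_\omega(\Sigma,\zeta)\le C$. Take $y,M,\eta,j,P,B$ from Lemma~\ref{lem:Psi}(iii), with $\eta':=\eta+\tau$. Then $y$, $M$, $\omega M$ and $\eta'$ are bounded. We shall not need any bound on $z$, $j$, $P$ or $B$. Since $c_2$ is convex and Lipschitz, it has a subgradient $\chi$ at $\Sigma$ with $|\chi|\le C$.

\medskip\noindent\emph{Step 1: the scheme.} Put
\[
 \pi:=\varrho\tau\eta',\qquad\beta:=\frac{\varrho y-\rho\tilde u}{1-\pi}.
\]
We define two laws under which $J,Z_1,\dots,Z_{m-1}$ are independent.
\begin{itemize}
\item Under $\Q^0$, $J\sim\mathcal N(\tau\beta,\tau(I+\tau\Gamma))$ and $Z_l\sim\mathcal N(0,I-2\varrho\tau M)$. The symmetric matrix $\Gamma$ is chosen in Step~2.
\item Under $\Q^1$, $Z_l\sim\mathcal N(0,I/m)$, and the law of $J$ is a finite mixture of laws $\mathcal N(\tilde\jmath,\tau I)$, whose centres $\tilde\jmath$ have mean $j$ and covariance $P$.
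\end{itemize}
Let $\Lambda^0$ and $\Lambda^1$ be their densities with respect to $\P^{a,\Sigma}$, and set $\Lambda:=(1-\pi)\Lambda^0+\pi\Lambda^1$.

\medskip\noindent\emph{Step 2: stationarity.} By \eqref{eq:dual},
\begin{equation}\label{eq:m1}
 \E[\Lambda J]=\tau(\varrho y-\rho\tilde u)+\varrho\tau(\zeta-y)=-r\tau\Sigma^{1/2}z.
\end{equation}
By \eqref{eq:V},
\[
 \E[\Lambda^0V]=\tau^2\big(\Gamma+\beta\beta^\top+2\varrho M\big)-2\varrho\tau\omega M,\qquad\E[\Lambda^1V]=jj^\top+P-\omega I+\tau\Big(2-\frac1m\Big)I.
\]
Using \eqref{eq:dual} again, we find $\E[\Lambda V]=\varrho\tau B+(1-\pi)\tau^2\Gamma+\tau^2\Gamma'$, where
\[
 \Gamma':=(1-\pi)\big(\beta\beta^\top+2\varrho M\big)+\varrho\eta'\Big(2\varrho\omega M+\Big(2-\frac1m\Big)I\Big)
\]
is bounded and does not depend on $\Gamma$. We choose the bounded matrix
\[
 \Gamma:=-\frac{\Gamma'+2r\Sigma^{1/2}\chi\Sigma^{1/2}}{1-\pi},\qquad\text{so that}\qquad\E[\Lambda V]=\varrho\tau B-2r\tau^2\Sigma^{1/2}\chi\Sigma^{1/2}.
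\]
For small $\tau$, we have $\pi<1$, and the covariance matrices of Step~1 are positive definite. With \eqref{eq:m1}, the left--hand side of \eqref{eq:FOC} becomes
\[
 r\tau\big((a'-a)\cdot z+c_1(a')-c_1(a)\big)+\frac\varrho2\ip\Xi B+r\tau\big(c_2(\Sigma')-c_2(\Sigma)-\ip\chi{\Sigma'-\Sigma}\big).
\]
Each of the three terms is non--negative. Hence the scheme is stationary.

\medskip\noindent\emph{Step 3: global incentive compatibility.} We show that the function $\Theta$ of \eqref{eq:IC} is convex. The density $\Lambda$ is a finite sum of products of one function of $J$ and one function of each $Z_l$. By \eqref{eq:laws}, the expectation of each product factorises. Up to positive constants, there are three kinds of factors.

The functions of $Z_l$ are $\exp(-\frac12Z_l^\top K_1Z_l)$ with $K_1\succeq0$, because the covariance of $Z_l$ is at most $I$ under both $\Q^0$ and $\Q^1$. Their expectation is
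\[
 \det\big(I+K_1^{1/2}(I+\Xi)K_1^{1/2}\big)^{-1/2},
\]
which is log--convex in $\Xi$.

The functions of $J$ in $\Lambda^1$ are $\exp(\tilde\jmath\cdot J/\tau-|\tilde\jmath|^2/(2\tau))$. Their expectation is $\exp(\tilde\jmath\cdot\alpha+\tilde\jmath^\top\Xi\tilde\jmath/(2\tau))$, which is log--affine in $(\alpha,\Xi)$.

The function of $J$ in $\Lambda^0$ is $\mathrm e^{\theta(J)}$, with
\begin{equation}\label{eq:theta}
 \theta(J)=\tilde\beta\cdot J+\tfrac12J^\top K_0J-\tfrac\tau2\beta\cdot\tilde\beta-\tfrac12\log\det(I+\tau\Gamma),
\end{equation}
where $\tilde\beta:=(I+\tau\Gamma)^{-1}\beta$ and $K_0:=\Gamma(I+\tau\Gamma)^{-1}$ are bounded. For a Gaussian vector $J$, the logarithm of the expectation of $\exp(\tilde\beta\cdot J+\frac12J^\top K_0J)$ is an analytic function of its mean and covariance near $(0,0)$, with second derivatives bounded uniformly in $(\tilde\beta,K_0)$. We evaluate it at $(\tau\alpha,\tau(I+\Xi))$, so that its Hessian in $(\alpha,\Xi)$ is $O(\tau^2)$. As $c$ is strongly convex, adding $r\tau c(a',\Sigma')$ gives a convex function for small $\tau$.

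Thus $\Theta$ is a sum of log--convex functions, and is convex. Applying \eqref{eq:FOC} at points of a segment tending to $(a,\Sigma)$ shows that all directional derivatives of $\Theta$ at $(a,\Sigma)$ are non--negative. Hence $\Theta\ge\Theta(a,\Sigma)=1$.

For integrability, note that $\Lambda^1$ is bounded by a finite sum of exponentials of affine functions of $J$, that $\Lambda\ge(1-\pi)\Lambda^0$, and that the quadratic part of $\log\Lambda^0$ is at most $C\tau\sum_l|N_l|^2$ in absolute value. The required moments are therefore finite for small $\tau$, and the scheme is incentive compatible.

\medskip\noindent\emph{Step 4: the producer's value.} Let $\Lambda^Z:=\Lambda^0\mathrm e^{-\theta(J)}$, a function of the $Z_l$. From $\Lambda\ge(1-\pi)\Lambda^0$ and independence,
\begin{equation}\label{eq:three}
 -\frac1p\log\E\big[\Lambda^{-p/r}\mathrm e^{-p\phi}\big]\ge\frac{\log(1-\pi)}r-\frac1p\log\E\big[(\Lambda^Z)^{-p/r}\big]-\frac1p\log\E\big[\mathrm e^{-p(\phi+\theta(J)/r)}\big].
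\end{equation}
The first term on the right is $-\tau\eta/(r+p)+O(\tau^2)$.

For the second term, each eigenvalue $t$ of $2\varrho\tau M$ contributes to $\log\E[(\Lambda^Z)^{-p/r}]$ the amount
\[
 \frac{m-1}2\Big(\frac1\varrho\log(1-t)-\log\Big(1-\frac t\varrho\Big)\Big)=(m-1)\Big(\frac{s\,t^2}{4\varrho^2}+O(t^3)\Big).
\]
As $|M|+\omega|M|\le C$, the second term in \eqref{eq:three} is $-\tau\omega|M|^2/(r+p)+O(\tau^2)$.

For the third term, \eqref{eq:Taylor} and \eqref{eq:theta} give $\phi+\theta(J)/r=(\tilde u+\tilde\beta/r)\cdot J+\phi''$, where
\[
 \|\phi''\|_{\mathbb L^k}=O(\tau),\qquad\E[\phi'']=\E[\phi']-\frac{\tau|\beta|^2}{2r}+O(\tau^2),\qquad\E[J\phi'']=O(\tau^2).
\]
Moreover $|\phi+\theta(J)/r|\le C(\tau+|J|+|J|^2)$. Expanding the exponential to order three, as in Appendix~\ref{app:upper}, we find that the third term equals
\[
 \E[\phi']-\frac\tau2\Big(\frac{|\beta|^2}r+p\Big|\tilde u+\frac\beta r\Big|^2\Big)+O(\tau^2)=\E[\phi']-\frac\tau2\Big(\rho|\tilde u|^2+\frac{|y|^2}{r+p}\Big)+O(\tau^2),
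\]
where we used $\beta=\varrho y-\rho\tilde u+O(\tau)$. Adding the three terms and using \eqref{eq:split}, we conclude that
\[
 \Jc(a,\Sigma,\Lambda;\varphi)(x)-\varphi(x)\ge\tau\Big(\ell(u,\gamma;a,\Sigma)-\frac{\Psi_\omega(\Sigma,\zeta)}{r+p}\Big)-C\tau^2\ge\tau\Hc_\omega(u,\gamma)-C\tau^2.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} and Proposition~\ref{prop:contract}}\label{app:main}

\emph{Linear energy values.} By translation invariance, $v_i^\pm(x)=(T-t_i)\,\delta\cdot x+k_i^\pm$ for some constants $k_i^\pm$. Propositions~\ref{prop:upper} and~\ref{prop:lower} give
\[
 k_0^+-C\tau\le\tau\sum_{i<n}\Hc_{m\tau}\big((T-t_{i+1})\delta,0\big)\le k_0^-+C\tau.
\]
By Proposition~\ref{prop:H}, this Riemann sum is within $C\tau$ of the integral in $v_{m\tau}$. Theorem~\ref{thm:main}(i) now follows from Lemma~\ref{lem:DP}.

The schemes of Proposition~\ref{prop:lower} can be chosen independently of $x$ in this case. Inserting them in \eqref{eq:xi} proves Proposition~\ref{prop:contract}(i).

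For Proposition~\ref{prop:contract}(ii), let $(z,\Sigma)$ be a maximiser in $\Hc_{\rm sb}$, so that $\zeta$ is bounded. Repeat the proof of Proposition~\ref{prop:lower} with $y=\zeta$ and with $M$, $\eta$, $\eta'$, $j$, $P$, $B$ all equal to zero. Steps~1--4 use only the bounds on these quantities, the property $M\succeq0$, and the identities \eqref{eq:split} and \eqref{eq:dual}. These now hold with $\frac12|\zeta|^2$ in place of $\Psi_\omega$. The resulting density is $\Lambda=\mathrm e^{\theta(J)}$, so that \eqref{eq:xi} has the form \eqref{eq:rebate}. Its coefficients are $z_i=z+O(\tau)$ and $\Gamma_i=2\chi+rzz^\top+O(\tau)$. In the model of \cite{APT}, one may take for $z$ and $2\chi$ their optimal payment rates.

\medskip\noindent\emph{Lipschitz energy values.} We use the method of Barles and Souganidis \cite{BS}. Let $\tilde F$ be a mollification of $F$, so that $F-\tilde F$ is bounded and $\tilde F\in\Phi_R$ for some $R$. An incentive compatible scheme is stationary, by the differentiation argument of Lemma~\ref{lem:DP}. Hence $\Tc^-\le\Tc^+$, and Propositions~\ref{prop:upper} and~\ref{prop:lower} give
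\begin{equation}\label{eq:cons}
 \Tc^\pm\varphi=\varphi+\tau\Hc_{m\tau}(D\varphi,D^2\varphi)+O(\tau^2),\qquad\text{uniformly on each }\Phi_R.
\end{equation}
Apply this to $(T-t_{i+1})\tilde F$, and use that $\Tc^\pm$ is non--expansive. Backward induction gives
\begin{equation}\label{eq:barrier}
 \big|v_i^\pm-(T-t_i)F\big|\le C(T-t_i).
\end{equation}

Let $\tau\to0$ with $m\tau\to\omega$. Let $\overline v$ be the upper half--relaxed limit of $v^+$, and $\underline v$ the lower half--relaxed limit of $v^-$. Then $\underline v\le\overline v$, and both functions inherit the bound \eqref{eq:barrier}.

Suppose that $\overline v-\psi$ has a strict local maximum at $(t,x)$, with $t<T$ and $\psi$ smooth. By \eqref{eq:barrier}, we can modify $\psi$ away from $(t,x)$ so that its derivatives are bounded, the maximum is strict and global, and $\psi$ grows linearly in $|x|$ with a slope larger than $T$ times the Lipschitz constant of $F$. Along a subsequence, $v_i^+(x')-\psi(t_i,x')$ then has global maximum points $(t_i,x_\tau)\to(t,x)$. At such a point, \eqref{eq:rec} and the monotonicity of $\Tc^+$ give
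\[
 \psi(t_i,x_\tau)\le\tau F(x_\tau)+\Tc^+[\psi(t_{i+1},\cdot)](x_\tau).
\]
By Proposition~\ref{prop:H}, $\Hc_{m\tau}\to\Hc_\omega$ locally uniformly. Using \eqref{eq:cons}, dividing by $\tau$ and passing to the limit, we see that $\overline v$ is a viscosity subsolution of \eqref{eq:PDE}. In the same way, $\underline v$ is a supersolution.

The Hamiltonian $\Hc_\omega$ is continuous, non--decreasing in $\gamma$ and independent of $(t,x)$, and $F$ is Lipschitz. The standard comparison principle therefore applies to semicontinuous sub-- and supersolutions at a bounded distance from $(T-t)F$; see Crandall, Ishii and Lions \cite[Sections~5.D and~8]{CIL}. It gives $\overline v\le\underline v$, as well as uniqueness. Thus $v_0^\pm(X_0)\to v(0,X_0)$, and Lemma~\ref{lem:DP} proves Theorem~\ref{thm:main}(ii).\qed

\subsection{Proof of Corollaries~\ref{cor:dir} and~\ref{cor:APT}}\label{app:cor}

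\begin{proof}[Proof of Corollary~\ref{cor:dir}]
Adding to $z$ an element of $U_A^\perp$ does not change $\widehat a(z)$, and the kernel of $\Pi_\Sigma$ is $\Sigma^{1/2}U(\Sigma)^\perp$. In case (i), we have $U(\Sigma)^\perp\subset U_A^\perp$. We can therefore modify $z$ so as to replace $\zeta$ by $\Pi_\Sigma\zeta$, without changing the effort. In case (ii), we have $U_A^\perp+U(\Sigma)^\perp=\R^d$. We can therefore choose $z\in u+U_A^\perp$ with $z-su\in U(\Sigma)^\perp$. This rate induces the first--best effort $\widehat a(u)$, and $\Pi_\Sigma\zeta=0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:APT}]
Let $u=(T-t)\delta$ and $\gamma=0$, and put $H(u):=\max_{a\in A}\{-ua-c_1(a)\}$. At $\Sigma=|\sigma|^2$ and $z=u$, the expression maximised in \eqref{eq:H} is at least
\begin{equation}\label{eq:ref}
 H(u)-\tfrac12|\sigma|^2(h+ru^2),
\end{equation}
because $\Psi_\omega\le\frac12\zeta^2$. At $\Sigma=\varepsilon|\sigma|^2$, it is at most $H(u)-c_2(\varepsilon|\sigma|^2)$, whichever non--negative premium is used. By \eqref{eq:loose}, this does not exceed \eqref{eq:ref}. We may thus compute $\Hc_\omega$ as if the formula for $\Psi_\omega$ which holds for $\Sigma>\varepsilon|\sigma|^2$ held on all of $S$.

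(i) For $\Sigma>\varepsilon|\sigma|^2$ we have $U(\Sigma)=\R$, so that $v_0=v_{\rm sb}$. The claim follows from Theorem~\ref{thm:main}(i), Proposition~\ref{prop:H} and Proposition~\ref{prop:contract}(ii).

(ii) For such $\Sigma$, the set $\Yc_\omega(\Sigma)$ is $\{y^2\le4M(1-\omega M)\}$. Given $y$ with $\omega y^2\le1$, the least feasible $M$ is $(1-\sqrt{1-\omega y^2})/(2\omega)$. Substituting it in \eqref{eq:Psi} gives \eqref{eq:scalar}.

(iii) Let $t\in(0,T)$, so that $-A_{\max}<u<0$. The premium is an even convex function of $z-su$, and $z\mapsto-u\widehat a(z)-c_1(\widehat a(z))$ is unimodal with its unique maximum at $u$. Hence the suprema are attained with $z\in[u,su]$.

A maximiser in $\Hc_{\rm sb}$ has $z\ne su$, since lowering $z$ from $su$ gives a first--order gain and a second--order loss. For $\zeta\ne0$, formula \eqref{eq:scalar} gives $0<\Psi_\omega(\zeta)<\frac12\zeta^2$. The upper inequality shows that $\Hc_\omega>\Hc_{\rm sb}$. The lower one shows that $\Hc_\omega<\Hc_\infty$, since equality would require both $z=u$ and $z=su$. Integrating, we get $v_{\rm sb}<v_\omega<v_\infty$. The two equivalences follow from Theorem~\ref{thm:main}(i), since $\omega\mapsto v_\omega$ is continuous and non--decreasing on $[0,\infty]$.

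(iv) In $\Hc_{\rm sb}$, the marginal cost of variance is $\frac12(h+rz^2+p(z-u)^2)$. For $z\in[u,su]$, it is at most $\frac12(h+ru^2)\le\frac12\min_k\lambda_k^{-1}$, which is the least marginal cost of reducing the variance. Thus $\Sigma=|\sigma|^2$ is optimal. When $\varepsilon=1$, the variance is the same and the premium vanishes. The difference between the two Hamiltonians is therefore
\[
 \min_z\Big\{\frac{\bar\mu}2(z-u)^2+\frac{(r+p)|\sigma|^2}2(z-su)^2\Big\}=\frac{r^2u^2}{2(r+p)}\,\frac{\bar\mu|\sigma|^2}{\bar\mu+(r+p)|\sigma|^2}.
\]
We integrate over $t$ and apply Theorem~\ref{thm:main}(i) to both models.
\end{proof}

\end{document}
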